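# A SHORT RESIDUAL PROOF FOR A CLASS OF STRONGLY MONOTONE QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*We give a short proof of the existence and convergence theorem of Noor, Noor, Khan and Ghiura for multivalued extended general quasi variational inequalities, under their strong monotonicity, Lipschitz and smallness hypotheses. One clause of the published conclusion, the side condition $h_1(u)\in\Omega(u)$, is false in general. We give a counterexample to it, prove it when $h_1=h_2$, and prove the rest of the theorem with no added hypothesis. Each step of the projection method lowers the norm of the residual by at least a fixed multiple of the step length, so one telescoping sum gives existence and strong convergence together. The argument also allows variable steps, gives an error bound, and applies to the Wiener-Hopf iteration.*

**Keywords:** Quasi variational inequalities; Projection residual; Iterative methods; Convergence; Wiener-Hopf equations.

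**MSC2010:** 49J40, 90C33.

## 1. Introduction

Variational inequalities go back to Stampacchia [13]. When the constraint set moves with the unknown, one speaks of a quasi variational inequality. Noor [9] treated a multivalued class of such problems by projection methods, and Noor, Noor, Khan and Ghiura [11] extended this class by allowing two auxiliary operators $h_1,h_2$. Their main result [11, Theorem 4.1], which contains their existence result [11, Theorem 3.1], assumes strong monotonicity, Lipschitz continuity and a smallness condition $\theta<1$. It asserts that a solution exists and that a relaxed projection method converges strongly to one.

The proof in [11] converts the problem into a fixed point equation and applies the contraction principle. It then repeats the contraction estimate to compare the iterates with the solution so obtained. That comparison fails for multivalued data, because solutions need not be unique (Remark 4.1). The usual valid argument for problems of this kind follows Nadler [8]; see [1, 7, 9, 10]. One subtracts two consecutive steps of the algorithm, shows that the differences contract, sums a geometric series, and passes to the limit in the iterates and the selections.

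In this paper we follow the residual $r_n$ of the $n$-th iterate and obtain the theorem from the inequality
$$(1-\theta)\|u_{n+1}-u_n\|\le\|r_n\|-\|r_{n+1}\|.$$
There is no separate existence proof, fixed point theorem, equivalence lemma or geometric series. The operators are estimated once, in a lemma that does not involve the algorithm. For this reason variable steps require no further estimate, and the same lemma gives the Wiener-Hopf theorem [11, Theorem 5.1].

The ingredients are classical, and our contribution is the shorter route through them. The splitting in Lemma 3.1 is the one used in [11], and the selection rule is Nadler's [8]. For constant steps, the displayed inequality amounts to his contraction of successive differences. Its telescoping form is Caristi's [4]. Solving an equation by repeatedly correcting a residual is the method of Graves [5], which also underlies Arutyunov's coincidence theorem [2], and estimate (11) is a nearness condition of Campanato's type [3]. Projection residuals for general variational inequalities were studied by Xiu and Zhang [14]. Smith and Jalilzadeh [12] analyze residual iterations for single valued problems in $\mathbb R^n$, assuming that a solution exists.

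The theorem cannot be proved exactly as printed, since its clause $h_1(u)\in\Omega(u)$ can fail at every solution of the inequality. Section 2 gives the hypotheses and this counterexample. Section 3 contains the estimate, Section 4 proves the corrected theorem, and Section 5 treats the Wiener-Hopf equations.

## 2. Formulation and Basic Results

Let $H$ be a real Hilbert space, $C(H)$ the family of its nonempty compact subsets, and $M$ the Hausdorff metric. The data are maps $T,V:H\to C(H)$, $h_1,h_2:H\to H$ and $N:H\times H\to H$, a number $\rho>0$, and a nonempty closed convex set $\Omega(u)\subseteq H$ for each $u\in H$. Put
$$X=\{(u,w,y)\in H^3:\ w\in T(u),\ y\in V(u)\}.$$
The problem is to find $x=(u,w,y)\in X$ such that $h_2(u)\in\Omega(u)$ and
$$\langle\rho N(w,y)+h_2(u)-h_1(u),\,h_1(v)-h_2(u)\rangle\ge0,\qquad\forall v\in H:\ h_1(v)\in\Omega(u).\tag{1}$$
We call this problem (1). In [11] the solution is also asserted to satisfy
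$$h_1(u)\in\Omega(u).\tag{2}$$
If $h_1=h_2$, which is the case studied in [9], then (2) is automatic.

The following are the hypotheses of [11, Theorems 3.1, 4.1 and 5.1].

**Assumption 2.1.** *There are positive constants $\sigma_i,\delta_i,\alpha,\beta,\eta,\mu,\xi,\nu$ such that, for all $u,u',w,w',y,y',z\in H$ and $i=1,2$:*

(a) $\langle h_i(u')-h_i(u),u'-u\rangle\ge\sigma_i\|u'-u\|^2$ *and* $\|h_i(u')-h_i(u)\|\le\delta_i\|u'-u\|$;

(b) $\langle N(w',y)-N(w,y),u'-u\rangle\ge\alpha\|u'-u\|^2$ *whenever* $w\in T(u)$, $w'\in T(u')$;

(c) $\|N(w',y')-N(w,y)\|\le\beta\|w'-w\|+\eta\|y'-y\|$;

(d) $M(T(u'),T(u))\le\mu\|u'-u\|$ *and* $M(V(u'),V(u))\le\xi\|u'-u\|$;

(e) $\|P_{\Omega(u')}z-P_{\Omega(u)}z\|\le\nu\|u'-u\|$, *where $P_K$ is the metric projection onto $K$.*

*Moreover, with $k_i=\sqrt{1-2\sigma_i+\delta_i^2}$ and $t=\sqrt{1-2\rho\alpha+\rho^2\beta^2\mu^2}$,*
$$\theta=\nu+k_1+k_2+t+\rho\eta\xi<1.\tag{3}$$

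These hypotheses do not yield (2).

**Example 2.1.** Let $H=\mathbb R$, $\rho=1$, and
$$\Omega(u)=[0,\infty),\quad h_1(u)=u-1,\quad h_2(u)=u,\quad T(u)=\{u\},\quad V(u)=\{0\},\quad N(w,y)=w.$$
Assumption 2.1 holds with $\sigma_i=\delta_i=\alpha=\beta=\mu=1$, $\eta=\xi=\frac12$ and $\nu=\frac14$, so that $\theta=\frac12$. A solution of problem (1) has $u\ge0$, and the choice $v=1$ gives $-(u+1)u\ge0$. Hence $u=0$ and $h_1(u)=-1\notin\Omega(u)$.

From now on Assumption 2.1 is in force. We use two standard facts about the projection onto a nonempty closed convex set $K$ [6, Chapter I]: it is nonexpansive, and
$$\langle P_Kz-z,\,c-P_Kz\rangle\ge0,\qquad\forall z\in H,\ c\in K.\tag{4}$$
Nonexpansiveness and (e) give
$$\|P_{\Omega(u')}z'-P_{\Omega(u)}z\|\le\nu\|u'-u\|+\|z'-z\|.\tag{5}$$
For $e,g\in H$, expanding $\|e-g\|^2$ shows that
$$\langle g,e\rangle\ge\sigma\|e\|^2,\quad\|g\|\le\delta\|e\|\quad\Longrightarrow\quad\|e-g\|\le\sqrt{1-2\sigma+\delta^2}\,\|e\|.\tag{6}$$

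**Definition 2.1.** *Two points $(u,w,y)$ and $(u',w',y')$ of $X$ are linked if*
$$\|w'-w\|\le\mu\|u'-u\|,\qquad\|y'-y\|\le\xi\|u'-u\|.\tag{7}$$

Given $(u,w,y)\in X$ and $u'\in H$, compactness provides points $w'\in T(u')$ and $y'\in V(u')$ nearest to $w$ and $y$. They satisfy
$$\|w'-w\|\le M(T(u'),T(u)),\qquad\|y'-y\|\le M(V(u'),V(u)).\tag{8}$$
This is the selection rule of [11], and by (d) it implies (7). So a linked point exists over every $u'$.

**Lemma 2.1.** *Let $x_n=(u_n,w_n,y_n)\in X$, with consecutive terms linked. If $\sum\|u_{n+1}-u_n\|<\infty$, then $x_n$ converges strongly to a point of $X$.*

*Proof.* By (7) the series $\sum(x_{n+1}-x_n)$ converges absolutely in $H^3$, so $x_n$ has a limit $(u,w,y)$. By (d), $\operatorname{dist}(w_n,T(u))\le\mu\|u_n-u\|\to0$. Since $T(u)$ is closed, $w\in T(u)$. Likewise $y\in V(u)$. □

## 3. Residual Estimate

For $x=(u,w,y)$ define
$$Z(x)=h_1(u)-\rho N(w,y),\qquad R(x)=h_2(u)-P_{\Omega(u)}Z(x).\tag{9}$$
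Both maps are continuous, by (a), (c) and (5). Between linked points, the residual $R$ changes by nearly the same vector as $u$ does. We write $\Delta$ for the value of a quantity at $x'$ minus its value at $x$.

**Lemma 3.1.** *Under Assumption 2.1, linked points $x=(u,w,y)$ and $x'=(u',w',y')$ satisfy*
$$\|\Delta Z\|\le(k_1+t+\rho\eta\xi)\|\Delta u\|,\tag{10}$$
$$\|\Delta R-\Delta u\|\le\theta\|\Delta u\|.\tag{11}$$

*Proof.* Put $g=\rho\,(N(w',y)-N(w,y))$. By (b), (c) and (7), $\langle g,\Delta u\rangle\ge\rho\alpha\|\Delta u\|^2$ and $\|g\|\le\rho\beta\mu\|\Delta u\|$. Applying (6) to $g$ and, using (a), to $\Delta h_i$, we get
$$\|\Delta u-g\|\le t\|\Delta u\|,\qquad\|\Delta h_i-\Delta u\|\le k_i\|\Delta u\|.$$
Now (10) follows from the identity
$$\Delta Z=(\Delta h_1-\Delta u)+(\Delta u-g)-\rho\,(N(w',y')-N(w',y)),$$
whose last term has norm at most $\rho\eta\xi\|\Delta u\|$. Finally, by (5) and (10),
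$$\|\Delta R-\Delta u\|\le\|\Delta h_2-\Delta u\|+\nu\|\Delta u\|+\|\Delta Z\|\le\theta\|\Delta u\|.\qquad\square$$

## 4. Existence Theory and Iterative Methods

**Algorithm 4.1.** *Take any $x_0\in X$ and steps $\lambda_n\in(0,1]$ with $\sum\lambda_n=\infty$. Given $x_n=(u_n,w_n,y_n)$, put*
$$u_{n+1}=u_n-\lambda_nR(x_n),\tag{12}$$
*and choose any $x_{n+1}=(u_{n+1},w_{n+1},y_{n+1})\in X$ linked to $x_n$.*

Such a choice is always possible, by (8). For a constant step $\lambda$, formula (12) reads
$$u_{n+1}=(1-\lambda)u_n+\lambda\{u_n-h_2(u_n)+P_{\Omega(u_n)}[h_1(u_n)-\rho N(w_n,y_n)]\}.$$
Thus every sequence generated by [11, Algorithm 4.1] is covered by the following theorem.

**Theorem 4.1.** *Under Assumption 2.1, problem (1) has a solution. Every sequence $x_n$ generated by Algorithm 4.1 converges strongly to a solution $x=(u,w,y)$, and*
$$\|u_n-u\|\le\frac{\|R(x_n)\|}{1-\theta}.\tag{13}$$

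*Proof.* Write $r_n=R(x_n)$ and $s_n=\|u_{n+1}-u_n\|=\lambda_n\|r_n\|$. By (12), estimate (11) says that $\|r_{n+1}-(1-\lambda_n)r_n\|\le\theta s_n$. Hence $\|r_{n+1}\|\le\|r_n\|-s_n+\theta s_n$, that is,
$$(1-\theta)s_n\le\|r_n\|-\|r_{n+1}\|.\tag{14}$$
Summing gives $\sum_{j\ge n}s_j\le\|r_n\|/(1-\theta)$. By Lemma 2.1, $x_n$ converges to some $x\in X$, and (13) holds.

By continuity, $\|r_n\|\to\|R(x)\|$. Since $\sum\lambda_n\|r_n\|<\infty$ and $\sum\lambda_n=\infty$, this limit is zero. Thus $h_2(u)=P_{\Omega(u)}Z(x)\in\Omega(u)$, and (4) with $z=Z(x)$ and $c=h_1(v)$ is inequality (1). □

This proves [11, Theorems 3.1 and 4.1] apart from clause (2). The remarks below are not needed for the proof.

**Remark 4.1.** Take $h_1=h_2=I$, $\Omega(u)=H$, $T(u)=\{u\}$, $N(w,y)=w-y$ and $\rho=1$. Then one can take $\theta=\nu+\xi$ with $\nu$ arbitrarily small, and problem (1) becomes $u=y\in V(u)$. So Theorem 4.1 contains Nadler's theorem for compact valued contractions of $H$.

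For $H=\mathbb R$ and $V(u)=\{0,1\}$, both $u=0$ and $u=1$ give solutions. The algorithm started at $(0,0,0)$ stays there and does not approach $u=1$. Hence the uniqueness claimed in the proof of [11, Theorem 3.1] fails, as does the estimate [11, (35)] for a solution chosen in advance.

**Remark 4.2.** The limit satisfies (2) if $h_1=h_2$. It also does so if $h_1(u_n)\in\Omega(u_n)$ for infinitely many $n$, since (5) then allows passage to the limit in $h_1(u_n)=P_{\Omega(u_n)}h_1(u_n)$. Imposing this only at $n=0$, as in [11], is not enough: take $u_0=1$ in Example 2.1.

**Remark 4.3.** Inequality (14) can be written as $\|r_{n+1}\|\le(1-(1-\theta)\lambda_n)\|r_n\|$. Together with (13), this gives a geometric rate for constant steps.

## 5. Wiener-Hopf Equations Technique

By (6), $I-h_2$ is a contraction with constant $k_2$, so $h_2$ is bijective by Banach's contraction principle. The Wiener-Hopf problem of [11] asks for $z\in H$ and $(u,w,y)\in X$ with
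$$N(w,y)+\rho^{-1}\big(z-h_1(h_2^{-1}(P_{\Omega(u)}z))\big)=0.\tag{15}$$

**Algorithm 5.1.** *Take any $x_0\in X$. Given $x_n$, define $z_{n+1}$ and $u_{n+1}$ by*
$$z_{n+1}=Z(x_n),\qquad h_2(u_{n+1})=P_{\Omega(u_{n+1})}z_{n+1},\tag{16}$$
*and choose any $x_{n+1}=(u_{n+1},w_{n+1},y_{n+1})\in X$ linked to $x_n$.*

The point $u_{n+1}$ exists and is unique, because $u\mapsto u-h_2(u)+P_{\Omega(u)}z_{n+1}$ is a contraction with constant $k_2+\nu$. This scheme includes [11, Algorithm 5.1].

**Theorem 5.1.** *Under Assumption 2.1, every sequence $(z_n,x_n)$ generated by Algorithm 5.1 converges strongly to a solution $(z,x)$ of (15), and $x$ solves problem (1).*

*Proof.* For $n\ge1$ put $s_n=\|u_{n+1}-u_n\|$ and $d_n=\|z_{n+1}-z_n\|$. By (6), (16) and (5),
$$s_n\le k_2s_n+\|h_2(u_{n+1})-h_2(u_n)\|\le(k_2+\nu)s_n+d_n.$$
By (10), $d_{n+1}\le(k_1+t+\rho\eta\xi)s_n$. Adding these inequalities gives
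$$(1-\theta)s_n\le d_n-d_{n+1}.$$
Hence $\sum s_n<\infty$, and $x_n\to x=(u,w,y)\in X$ by Lemma 2.1. Passing to the limit in (16), we get $z_n\to z=Z(x)$ and $h_2(u)=P_{\Omega(u)}z$. These two equations give (15) by substitution, and (1) by (4). □

## 6. Conclusion

Under the hypotheses of [11], existence of a solution and convergence of the projection method follow from one estimate for the residual and one telescoping sum. The same lemma handles the Wiener-Hopf iteration. The only part of the published theorems that we do not recover in general is the side condition $h_1(u)\in\Omega(u)$, which Example 2.1 shows to be false under those hypotheses.
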